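# How Timely Can Reliable Broadcast Be? Tight Bounds under Quorum Synchrony

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main case study of the logic TPTL-DIST is the Pistis Byzantine broadcast protocol, which delivers within $3T$. Its analysis rests on *quorum synchrony*: each request of a correct node is acknowledged within time $T$ by some quorum. We determine the best delivery bound that this assumption supports, taken as an infimum over deterministic protocols with signatures and drift-free clocks. There are $n\ge 3f+1$ nodes, at most $f\ge1$ of them are Byzantine or late, and quorums have size $n-f$. With unsynchronised clocks the answer is $3T$ for $n\le 6f-3$, $5T/2$ for $6f-2\le n\le 7f-4$, and $2T$ for $n\ge 7f-3$. With synchronised clocks it is $3T$ for $n\le 5f-2$ and $2T$ otherwise. In particular, at $n=3f+1$ the bound of Pistis is optimal in this model exactly when $f\ge2$.

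**Keywords:** Real-Time, Byzantine Reliable Broadcast, Quorum Synchrony, Clock Synchronisation, Lower Bounds

## 1 Introduction

A distributed controller for a plant or a power grid has to act before a deadline, even if some of its nodes are compromised and some of its links lose messages. The Pistis protocol [2] provides reliable broadcast with such a deadline. Enríquez Mendoza, Speight and Rahli [1] use it as the main application of their logic TPTL-DIST, and isolate what it needs from the network. Under their *quorum synchrony* assumption, a correct node that sends a message hears back from some quorum within time $T$. The quorum may change from one message to the next, and may include Byzantine nodes.

Pistis delivers within $3T$. One period goes to collecting signatures, one to pushing them to a quorum, and one to letting the remaining nodes pull them. A calculus can certify this bound, but that leaves three questions open. (1) Could another protocol meet an earlier deadline under the same assumption? (2) Does it help to add nodes? (3) Does it help to synchronise the clocks, which Pistis does not require?

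We answer all three for deterministic protocols with signatures and drift-free clocks. There are $n\ge3f+1$ nodes, at most $f\ge1$ of which are faulty, and quorums have size $n-f$. As in [1], a node that misses its acknowledgments counts as faulty. The number and size of messages are not restricted. The infimum of the achievable deadlines is as follows.

| Number of nodes | Local clocks | Synchronised clocks |
|---|---|---|
| $3f+1\le n\le 5f-2$ | $3T$ | $3T$ |
| $5f-1\le n\le 6f-3$ | $3T$ | $2T$ |
| $6f-2\le n\le 7f-4$ | $5T/2$ | $2T$ |
| $7f-3\le n$ | $2T$ | $2T$ |

For example, with two faults and local clocks, nine nodes need $3T$, ten need $5T/2$, and eleven need $2T$. With one fault only the last row occurs, so the four-node system that illustrates Pistis in [1] admits a faster protocol.

**Contributions.** In this model we provide:

- A proof that $3T$ cannot be improved when $n=3f+1$ and $f\ge2$, even with synchronised clocks.
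- Three faster protocols for larger systems. The one for $5T/2$ replaces a common clock by comparisons between timestamps of a single node, and its consistency does not depend on the network being timely.
- Matching lower bounds for all $n$ and $f$ in the table. They allow an arbitrarily long exchange of messages before the broadcast, so they also cover protocols that first try to synchronise their clocks.

## 2 Related Work

**Real-time broadcast.** RT-ByzCast [3] and Pistis [2] both deliver within three connectivity periods. The split of Pistis into pushing and pulling, and the formulation of quorum synchrony for $n=3f+1$, come from [1, Sec. 4.1]. Our Lem. 1 and our $3T$ upper bound are restatements of this work. We know of no earlier lower bound, and no better upper bound, under this assumption.

**Good-case latency.** The closest classification is by Abraham, Nayak, Ren and Xiang [4], who determine the latency of broadcast with a correct sender under synchrony, partial synchrony and asynchrony. They measure latency against the slowest link between correct nodes, and reliable broadcast then takes two rounds for every $n\ge3f+1$. Under quorum synchrony such a link may lose all its messages, and the answer depends on $n$.

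Two of their results have counterparts here. The threshold $5f-1$ occurs in [4,5] for a different problem, in which nodes must terminate under partial synchrony even if the sender is faulty. From these papers we take the observation that an equivocating sender leaves only $f-1$ faults among the other nodes. A half-integral bound caused by unsynchronised starts also occurs in [4], for synchronous networks with $n/3<f<n/2$.

**Weak timing assumptions.** Malkhi, Oprea and Zhou [6] use timely round trips to a changing set of nodes to elect a leader under crash faults. Granular synchrony [7] characterises when consensus is solvable over a fixed graph of timely links.

**Proof techniques.** Our lower bounds combine the duplication of nodes of Fischer, Lynch and Merritt [8] with the clock shifting of Lundelius and Lynch [9].

**Summary.** Earlier work gives the upper bound $3T$ in this setting, and tight bounds in settings where all links between correct nodes deliver their messages. We give tight bounds when only round trips to a quorum are guaranteed.

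## 3 Quorum Synchrony

### 3.1 Nodes and Protocols

Fix $f\ge1$, $n\ge3f+1$ and $T>0$. One of the $n$ nodes is the *sender* $s$. At most $f$ nodes are *faulty* and behave arbitrarily. The others are *correct*. Signatures of correct nodes cannot be forged. Links are authenticated, but may delay, reorder or lose messages. Time is real-valued and local steps are instantaneous.

The clock of a node reads $0$ when the node starts, and advances at the rate of real time. With *synchronised clocks* all nodes start together. With *local clocks* the starting times are arbitrary and unknown. A correct sender receives at most one input, at an arbitrary time after all correct nodes have started. We then say that it *broadcasts* this value. There are at least two possible values.

The *history* of a node lists its input and received messages, with their origins and the clock readings at which they arrived. Simultaneous arrivals are handled one at a time in a fixed order. A *protocol* determines what a node sends and delivers at each reading, as a function of its history up to that reading. It is defined on all histories, and sends finitely many messages in bounded time if it receives finitely many.

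A protocol may send any messages. Some of them, the *requests*, go to all nodes, including at once to the issuer. A node answers each request on receipt with an *acknowledgment*, which identifies the request and has whatever further content the protocol chooses.

The protocol may also prescribe a *format*, that is, a test on a request and its acknowledgment. We only require that an acknowledgment computed by the protocol, for a request issued by the protocol, passes the test whatever the two nodes have received before, on any clocks the model allows.

**Definition 1.** An execution is *admissible* if at most $f$ nodes are faulty and the following holds once all correct nodes have started. For each request issued by a correct node at time $t$, that node receives well-formed acknowledgments from $n-f$ nodes by time $t+T$. We call these nodes a *quorum* of the request.

For $n=3f+1$ this is the assumption of [1], with quorums of size $2f+1$. Formats allow a protocol to insist, as Pistis does, that a proposal be acknowledged by signing it.

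### 3.2 Timeliness

A protocol is a *$\Delta$-timely reliable broadcast* if its admissible executions satisfy:

- *Validity and timeliness:* if $s$ is correct and broadcasts $m$ at time $t$, all correct nodes deliver $m$ by $t+\Delta$.
- *No duplication:* a correct node delivers at most once.
- *Integrity:* if $s$ is correct, a correct node delivers only a value that $s$ has broadcast.
- *Consistency:* correct nodes do not deliver different values.
- *Totality:* if one correct node delivers, all correct nodes eventually do.

Let $\Delta_{\rm loc}(n,f)$ and $\Delta_{\rm sync}(n,f)$ be the infima of the $\Delta$ for which such a protocol exists, with local and synchronised clocks respectively. Clearly $\Delta_{\rm sync}\le\Delta_{\rm loc}$.

**Theorem 1.** *In the model above, for all $f\ge1$ and $n\ge3f+1$,*

$$
\Delta_{\rm loc}(n,f)=\begin{cases}3T& n\le 6f-3,\\ 5T/2& 6f-2\le n\le 7f-4,\\ 2T& n\ge 7f-3,\end{cases}
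\qquad
\Delta_{\rm sync}(n,f)=\begin{cases}3T& n\le 5f-2,\\ 2T& n\ge 5f-1.\end{cases}
$$

Sec. 4 proves the upper bounds and Sec. 5 the lower bounds.

## 4 Timely Broadcast Protocols

### 4.1 Pushing and Pulling

Our protocols differ only in the evidence on which a node delivers. Fix a heartbeat period $d>0$. Each node keeps a *store* of all the signed statements that it has made or received, and attaches the store to every message. Each request is *stamped* with its issuer's clock reading. The rules are as follows.

1. **Propose.** On input $m$, the sender signs a *proposal* for $m$ and issues a request.
2. **Heartbeat.** Each node issues a request at readings $0,d,2d,\dots$
3. **Vote.** When the store of a node $a$ first contains a proposal, $a$ picks one and signs a *vote* for its value. It never votes again. The vote contains the proposal, the current reading $v_a$ of $a$'s clock, and a vector $\mu_a$. The entry $\mu_a(u)$ is the largest stamp on a request of $u$ that $a$ has acknowledged so far, or $-\infty$ if there is none.
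4. **Acknowledge.** On receiving a request, a node updates its store and applies rule 3. If it still has not voted, it signs a *blank* bearing its current reading $\lambda$. It then acknowledges.
5. **Confirm.** A node $u$ that has voted for $m$ signs a *confirmation* of $m$ as soon as the following holds: some request of $u$ with stamp at least $v_u-T/2$ has acknowledgments from $n-f$ nodes, none of which carries a proposal for another value.
6. **Deliver.** When its store first contains a certificate (Sec. 4.2), a node picks one and delivers its value. It continues to follow rules 2–5.

An acknowledgment by $q$ is well-formed if it carries a vote of $q$. It is also well-formed if the request carried no proposal and the acknowledgment carries a blank of $q$. With synchronised clocks, the reading on that blank must be at least the stamp of the request. Rule 4 always meets this format.

**Lemma 1.** *In an admissible execution, suppose that all correct nodes have started by time $t$, and that one of them holds a statement at time $t$. Then all correct nodes hold it by $t+2T+2d$.*

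*Proof.* The holder issues a request in $(t,t+d]$. The correct members of its quorum hold the statement by $t+T+d$. Any correct node issues a request in $(t+T+d,\,t+T+2d]$. The two quorums share at least $n-2f>f$ nodes, so one of its acknowledgments carries the statement. ∎

### 4.2 Certificates

A poorly connected node may see only $n-3f$ of the early votes. It can add its own vote, and it can use blanks as evidence that other nodes had not yet voted. This leads to four kinds of certificate for a value $m$. The sets $A$, $C$ and $V$ below do not contain $s$, and may overlap.

- A **full** certificate consists of votes for $m$ by $n-f$ nodes.
- A **counting** certificate consists of votes for $m$ by a set $V$ of $n-3f+1$ nodes.
- A **dated** certificate consists of a counting certificate together with, for some number $\tau$:
  - votes for $m$ with $v_a\le\tau$, by all $a$ in a set $A$ of $n-3f$ nodes;
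  - for each node in a set $C$ of $n-f$ nodes, a vote for $m$ or a blank with $\lambda>\tau$.
- A **confirmed** certificate consists of:
  - confirmations of $m$ by a set $V$ of $n-3f+1$ nodes;
  - votes for $m$ by a set $A$ of $2f$ nodes;
  - for each $u$ in a set $C$ of $n-2f$ nodes, a vote for $m$ or a blank with $\lambda>\mu_a(u)+T/2$ for all $a\in A$.

A dated certificate compares readings of different clocks. A confirmed certificate does not, since $\lambda$ and $\mu_a(u)$ are both readings of $u$'s clock.

The margin $T/2$ balances two costs. With a margin $x$ here and in rule 5, a voter may wait about $T-x$ before confirming, while blanks have to be collected $x$ after the votes.

| Protocol | Certificates accepted | Assumptions | Bound $\Delta$ |
|---|---|---|---|
| $P_{\rm full}$ | full | $n\ge3f+1$ | $3T+2d$ |
| $P_{\rm date}$ | full, dated | $n\ge5f-1$, synchronised clocks | $2T+d$ |
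| $P_{\rm conf}$ | full, confirmed | $n\ge6f-2$, $f\ge2$ | $5T/2+3d$ |
| $P_{\rm count}$ | full, counting | $n\ge7f-3$ | $2T+d$ |

From now on each protocol is considered under its listed assumptions.

### 4.3 Proof of Consistency

**Lemma 2.** *In an execution of any of the four protocols with at most $f$ faulty nodes, all certificates that the protocol accepts are for the same value.*

*Proof.* Suppose there are certificates for $m\ne m'$, and mark the parts of the second with primes. Each contains a proposal, so $s$ is faulty. At most $f-1$ of the other $n-1$ nodes are then faulty. Hence:

$(\ast)$ Two sets that avoid $s$, and whose sizes sum to at least $n+f-1$, share a correct node.

*A full certificate and any certificate.* A full certificate has at least $n-f-1$ voters other than $s$. If both certificates are full, $(\ast)$ applies to these sets because $n\ge3f+1$. Otherwise $n\ge5f-1$, and $(\ast)$ applies to these voters and the set $V$ of the other certificate. In both cases a correct node has voted for two values, which is impossible.

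*Two counting certificates.* Since $n\ge7f-3$, $(\ast)$ applies to $V$ and $V'$, with the same contradiction.

*Two dated certificates.* Say $\tau\le\tau'$. Since $n\ge5f-1$, there is a correct node in $A\cap C'$. It voted for $m$ at a reading at most $\tau$. So it signed neither a vote for $m'$ nor a blank with $\lambda>\tau'$, contrary to its membership of $C'$.

*Two confirmed certificates.* Since $n\ge6f-2$, there is a correct $u\in V'\cap C$. It voted for $m'$, so its entry in the certificate for $m$ is a blank, and $\lambda\le v_u$.

Consider the request that allowed $u$ to confirm, with stamp $\eta\ge v_u-T/2$. Of the $2f$ nodes in $A$, at most $f-1$ are faulty, and at most $f$ are missing from the $n-f$ acknowledgments used in rule 5. So one of these acknowledgments comes from a correct $a\in A$. It carried no proposal for $m$, so $a$ sent it before voting, and $\mu_a(u)\ge\eta$. Therefore

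$$\lambda>\mu_a(u)+T/2\ \ge\ \eta+T/2\ \ge\ v_u,$$

a contradiction. ∎

### 4.4 Proof of Timeliness

**Lemma 3.** *Each of the four protocols is a $\Delta$-timely reliable broadcast for its listed $\Delta$.*

*Proof.* Rule 6 gives no duplication. Integrity holds because every certificate contains a proposal. Lem. 2 gives consistency. Lem. 1, applied to the statements in a certificate, gives totality.

Let a correct $s$ broadcast $m$, and measure real time from that moment. No proposal for another value exists. Let $Q_s$ be a quorum of the request in rule 1. By time $T$ its correct members have voted, and the format ensures that $s$ holds a full certificate. Lem. 1 now gives the bound for $P_{\rm full}$.

For the other protocols, take a correct node $r$ and a heartbeat of $r$ issued at a time $t$, where

$$t\in(T,\,T+d]\ \text{ for }P_{\rm count}\text{ and }P_{\rm date},\qquad t\in(3T/2+2d,\ 3T/2+3d]\ \text{ for }P_{\rm conf}.$$

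Let $Q_r$ be its quorum. We show that $r$ holds a certificate by $t+T$.

If $r\in Q_s\cup\{s\}$, the heartbeat carries the proposal, so its acknowledgments provide a full certificate. If $s\in Q_r$, the acknowledgment of $s$ carries one. Assume that neither holds, and let $U$ be the set of correct nodes in $Q_s\cap Q_r$. Then $|U|\ge n-3f\ge1$, and $U$ contains neither $r$ nor $s$.

For $P_{\rm count}$, node $r$ has received the votes of $U$ by $t+T$, and has voted itself. This gives a counting certificate.

For $P_{\rm date}$, take in addition $A\subseteq U$ and $C=Q_r$, and let $\tau$ be the common clock reading at time $T$. The heartbeat's stamp exceeds $\tau$, so the format supplies the entries for $C$.

For $P_{\rm conf}$, each $a\in U$ votes by time $T$ and issues a heartbeat in $[T/2,\,T/2+d]$. Its stamp is at least $v_a-T/2$, so $a$ confirms by $3T/2+d<t$. The acknowledgment that $a$ sends to $r$ therefore carries a confirmation. By Lem. 1, $r$ votes by $2T+2d<t+T/2$. Its heartbeat at $t$ thus qualifies for rule 5, and $r$ confirms by $t+T$. So we can take $V\subseteq U\cup\{r\}$.

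As $f\ge2$, we have $|U|\ge3f-2\ge2f$, and we can take $A\subseteq U$. Finally, let $C$ consist of $n-2f$ correct members of $Q_r$. Each $u\in C$ answers $r$ with a vote for $m$ or with a blank signed after time $3T/2$. For $a\in A$, the entry $\mu_a(u)$ is $-\infty$ or the stamp of a request that $u$ issued by time $T$. Hence $\lambda>\mu_a(u)+T/2$, as required. ∎

## 5 Lower Bounds

Fix an arbitrary $\Delta$-timely reliable broadcast and values $m\ne m'$. Let $k\ge4$ be an even integer, and choose the unit of time so that $T=k+3$. At the end we let $k$ tend to infinity.

Fix any $L\ge T$. The *local time* of a node is its clock reading minus $L$. The sender will always receive its input at local time $0$.

### 5.1 Schedules and Copies

A *schedule* from $p$ to $q$ is a function $\sigma_{pq}$. A message sent at $p$'s local time $t$ arrives at $q$'s local time $\sigma_{pq}(t)$, where $\infty$ means that it is lost. We write *delay $\delta$* for the schedule $t\mapsto t+\delta$. For $\alpha<\gamma$ we define

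$$\mathrm{hold}(\alpha,\gamma)(t)=\begin{cases}t+1&t<\alpha,\\ \max(t+1,\gamma)&t\ge\alpha.\end{cases}$$

The link between $p$ and $q$ is *dead* if it loses everything in both directions. It is *timely* if $\sigma_{qp}(\sigma_{pq}(t))\le t+T$ for all $t$, and likewise with $p$ and $q$ exchanged.

A link using $\mathrm{hold}(\alpha,\gamma)$ in both directions is timely if $\gamma-\alpha\le k+1$. Indeed, a round trip begun at $t<\alpha-1$ takes two units, and one begun later ends by $\max(t+2,\gamma+1)$.

A *system* consists of one or more *copies* of each node, each running that node's protocol with that node's key. It specifies the following.

- Each copy $x$ has an *offset* $\theta_x\in[0,k]$. Its local time $t$ occurs at real time $t+\theta_x$. With synchronised clocks all offsets are $0$.
- For each $p\ne q$, every copy of $q$ *listens* to exactly one copy of $p$. It receives what that copy addresses to $q$, according to a given schedule.
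- Each copy of $s$ has an input.

We require every message between copies to take at least one unit of real time. A system then has a unique run, by induction on real time. This run is an execution in which the nodes with one copy are correct, and the others are faulty and simulate their copies. All nodes have started by real time $0$, and all acknowledgments of requests of correct nodes are well-formed.

**Lemma 4.** *Let $R$ be a system with one copy of each node, offsets $0$ and schedules $\sigma^R_{pq}$. Let $S$ be a system in which each copy $x$ is assigned a local time $\kappa(x)$. Suppose that:*

*(a) each copy $x$ of $s$ with $\kappa(x)>0$ has the same input as in $R$;*

*(b) whenever a copy $x$ of $q$ listens to a copy $y$ of $p$ with schedule $\sigma$, and $\min(\sigma(t),\sigma^R_{pq}(t))<\kappa(x)$, we have $\sigma(t)=\sigma^R_{pq}(t)$ and $t<\kappa(y)$.*

*Then, before local time $\kappa(x)$, each copy $x$ has the same history as its node has in $R$.*

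*Proof.* We show by induction on $j\ge0$ that the histories agree before $\min(\kappa(x),j-L)$. For $j=0$ they are empty. Consider a message that arrives before $\min(\kappa(x),j+1-L)$ in either run. By (b), it was sent at a time $t<\kappa(y)$ with $t\le\sigma^R_{pq}(t)-1<j-L$. By the induction hypothesis it is sent in both runs, and by (b) it arrives at the same local time. Inputs agree by (a). ∎

**Lemma 5.** *With either kind of clock, $\Delta\ge2k$.*

*Proof.* Choose $r\ne s$. Let $R$ have one copy of each node, offsets $0$ and input $m$. The link between $s$ and $r$ is dead. Other messages from $s$ or to $r$ have delay $k$, and the rest have delay $1$. All other links are thus timely, and the run is admissible.

Let $S$ be the same system with input $m'$. Lem. 4 applies with $\kappa(s)=0$, $\kappa(r)=2k$ and $\kappa=k$ elsewhere. If $\Delta<2k$, then $r$ delivers $m$ before $2k$ in $R$. It does so in $S$ too, which violates integrity. ∎

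### 5.2 Frames

The remaining bounds share one argument. Two nodes $r$ and $r'$ must deliver $m$ and $m'$ early, because each has a history that can arise with a correct sender. A faulty sender then produces both histories in one execution. The difficulty is that every correct node must keep receiving its acknowledgments. A frame collects the conditions that make this possible.

Let $f\ge2$. Partition the nodes into $\{s\},Z,X,X',Y$, where $|Z|=f-1$ and $Y$ may be empty. Choose $r\in X$ and $r'\in X'$, and put

$$W=Z\cup(X\setminus\{r\}),\qquad W'=Z\cup(X'\setminus\{r'\}).$$

Fix *base schedules* $\sigma_{pq}$ with $\sigma_{pq}(t)\ge t+1$ for all $p\ne q$. A *cut* is a function $c$ from the nodes other than $s$ to $[k,\infty)$ such that

$$t\ge c(p)\ \Longrightarrow\ \sigma_{pq}(t)\ge c(q).\tag{1}$$

This only needs checking when $c(p)<c(q)$.

**Definition 2.** A *frame* consists of the data above, a cut $e$, numbers $\rho\in[0,k]$ and $\beta\le\infty$, and two *sides*. The side of $r$ consists of sets $H,B$, a cut $c$ and offsets $\theta_p\in\{0,\rho\}$. The side of $r'$ consists likewise of $H',B',c',\theta'$, with $c'(r')=c(r)$. We set $e(s)=0$ and $c(s)=c'(s)=k$. The following conditions must hold, as must their mirror images, in which primed and unprimed symbols are exchanged.

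- **(F1)** $H\subseteq X'$ and $|H|=f-1$. Also $B\subseteq(X'\cup Y)\setminus H$ and $|B|\le f$. At most $f$ nodes lie outside $\{s\}\cup W\cup H\cup B$. Finally, $r'\in H$ iff $r\in H'$.
- **(F2)** The links between $r$ and $H$, and between $r'$ and $H'$, are dead. All others are timely.
- **(F3)** $e=k$ on $W\cup W'$. Also $c=k$ on $H$, $c\le2k$ on $W$, and $c\le e$ on $X'\cup Y$.
- **(F4)** $\theta_r=\rho$, and $\theta=0$ on $\{s\}\cup W\cup H$. Call a message sent from $p$ to $q$ at $t$ *early* if $\sigma_{pq}(t)+\theta_q<t+\theta_p+1$. Every early message goes from $r$ to a node of $B$ and arrives at a local time at least $\beta$. Moreover, $\sigma_{bq}(t)\ge c(q)$ for $b\in B$, $q\notin\{b,r\}$ and $t\ge\beta$.

Informally, $p$ knows nothing of the broadcast before $e(p)$, and only its history before $c(p)$ can affect $r$ in time. The nodes of $H$ are hidden from $r$. Those of $B$ will be faulty when the sender is correct.

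By (F1) and (F2), $r$ and $r'$ have $f-1$ dead links each, and any other node has at most one. Hence:

$(\dagger)$ Each node $p\ne s$ has timely links to at least $n-f$ nodes other than $s$, counting itself.

Define the *reference system* $R$ to have one copy of each node, offsets $0$ and input $m$. It uses the base schedules, except that messages sent by $s$ at times $t\ge0$ reach $W\cup W'$ with delay $k$ and are lost otherwise. Let $R'$ be the same system with input $m'$. These two runs need not be admissible.

For the schedules of $R$, the functions $e$, $c$ and $c'$ satisfy (1) on all links, including those of $s$. For messages to $s$, this is because cuts are at least $k$. For messages from $s$, it is because $e=k$ and $c,c'\le2k$ on $W\cup W'$, by (F3).

**Lemma 6.** *Given a frame, with $\rho=0$ if clocks are synchronised, suppose that $\Delta<c(r)+\rho$. Then $r$ delivers $m$ in $R$ before local time $c(r)$.*

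*Proof.* We build a system $G$ with input $m$ and offsets $\theta$. Nodes outside $B$ have one copy. Each $b\in B$ has three: a main copy $b$ and a copy $b^s$, both with offset $\theta_b$, and a copy $b^r$ with offset $\rho$. The sender listens to $b^s$, node $r$ listens to $b^r$, and all other copies listen to the main copy. The schedules are those of $R$, with three changes:

1. Early messages from $r$ do not reach the copies $b$ and $b^s$.
2. Messages sent by $s$ at $t\ge0$ reach $H$ and the copies $b^s$ at real time $t+k$, as they already do for $W$.
3. A message sent to $s$ at a real time at least $k$ arrives one unit later.

Every message takes at least one unit of real time. This follows from (F4) and change 1, since the copies $b^r$ have the largest offset and are heard only by $r$.

*The run is admissible.* Only $B$ is faulty. A correct $p\ne s$ exchanges messages with the copy of $q\ne s$ to which it listens according to the base schedules. So $(\dagger)$ provides its quorums.

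The sender uses the quorum $\{s\}\cup W\cup H\cup B$, which is large enough by (F1). A request issued at $t\ge0$ is acknowledged by $t+k+1$. A request issued at $t<0$ travels on a timely link. Change 3 cannot postpone its acknowledgment, because no message to $s$ is early.

*Node $r$ cannot tell $G$ from $R$.* Put $\kappa(p)=c(p)$ for $p\notin B$, and

$$\kappa(b^r)=c(b),\qquad \kappa(b)=\min(c(b),\beta),\qquad \kappa(b^s)=\min(\kappa(b),\,k-\theta_b).$$

We check condition (b) of Lem. 4. A message affected by one of the changes does not arrive before its recipient's $\kappa$ in either system. For change 1, its local arrival time is at least $\beta$. For change 2, it is at least $k$ at $H$ and at least $k-\theta_b$ at $b^s$. For change 3, it exceeds $k$, again because no message to $s$ is early.

Now take a message from a copy of $p$ that reaches a copy $x$ of $q$ before $\kappa(x)\le c(q)$. By (1), it was sent before $c(p)$. If it comes from a copy $b$ or $b^s$, then $q\ne r$, so by (F4) it was sent before $\beta$. If it comes from $b^s$, then $q=s$, so it was sent before real time $k$, that is, before local time $k-\theta_b$. In each case it was sent before its sender's $\kappa$.

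In $G$, timeliness makes $r$ deliver $m$ by local time $\Delta-\rho<c(r)$. By Lem. 4 it does the same in $R$. ∎

**Lemma 7.** *If there is a frame, with $\rho=0$ if clocks are synchronised, then $\Delta\ge c(r)+\rho$.*

*Proof.* Suppose not. By Lem. 6 and its mirror image, $r$ delivers $m$ in $R$ before $c(r)$, and $r'$ delivers $m'$ in $R'$ before $c'(r')$.

Build a system $E$ with offsets $0$ and the schedules of $R$. The $f$ nodes of $\{s\}\cup Z$ have two copies each. The first copy of $s$ has input $m$ and the second has input $m'$. First copies and the nodes of $X\cup Y$ listen to first copies. Second copies and the nodes of $X'$ listen to second copies. The run is admissible by $(\dagger)$.

Let $\kappa=e$ on second copies and $\kappa=c$ elsewhere. Consider a message sent by a copy $y$ at a time $t\ge\kappa(y)$, to a copy $x$ of $q$ that listens to $y$.

- If $y$ is a second copy, the message does not arrive before $e(q)$. Here $x$ is a second copy or lies in $X'$, so $e(q)\ge\kappa(x)$ by (F3).
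- Otherwise it does not arrive before $c(q)$. We have $c(q)\ge\kappa(x)$, because $e\le c$ on $\{s\}\cup Z$.

The second copy of $s$ has $\kappa=0$. So Lem. 4 applies to $R$ and $E$, and $r$ delivers $m$ in $E$.

Now let $\kappa=e$ on first copies and $\kappa=c'$ elsewhere. Since $c'\le e$ on $X\cup Y$, the same argument applies to $R'$ and $E$, and $r'$ delivers $m'$ in $E$. Both $r$ and $r'$ are correct, which contradicts consistency. ∎

### 5.3 Three Frames

In each frame we describe the side of $r$ and the links at $r$. The side of $r'$ and the links at $r'$ are their mirror images.

**Lemma 8.** *With either kind of clock, if $3f+1\le n\le5f-2$ then $\Delta\ge3k$.*

*Proof.* The range of $n$ forces $f\ge2$. Take $|X|=|X'|=f$, so that $|Y|=n-3f\le2f-2$. Let $H=X'\setminus\{r'\}$, and let $B$ consist of $\min(f,|Y|)$ nodes of $Y$. Outside $\{s\}\cup W\cup H\cup B$ lie $r$, $r'$ and at most $f-2$ nodes of $Y$. This gives (F1). The schedules below satisfy (F2).

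| Link | Schedules |
|---|---|
| $r$ and $H$ | dead |
| $r$ and $r'$ | $\mathrm{hold}(2k,3k)$ both ways |
| $r$ and $p\notin X'$ | delay $1$ from $r$, delay $k$ to $r$ |
| neither end is $r$ or $r'$ | $\mathrm{hold}(k-1,2k)$ both ways |

Let $e=k$ on $W\cup W'$ and $e=2k$ on $Y\cup\{r,r'\}$. Let $c=k$ on $H$, $c(r)=3k$, and $c=2k$ on $W\cup Y\cup\{r'\}$.

A message sent from $W\cup W'$ at $t\ge k$ does not arrive before $2k$, and $H\subseteq W'$. A message sent to $r$ at $t\ge2k$ does not arrive before $3k$, and none arrives from $H$. So $e$ and $c$ are cuts, and (F3) holds.

With $\rho=0$ and $\beta=\infty$, no message is early and (F4) holds. Lem. 7 gives $\Delta\ge3k$. ∎

The next frame shifts the clock of $r$ by almost $T$. The nodes of $B$ conceal the shift by running on one clock towards $r$ and on another towards everyone else.

**Lemma 9.** *With local clocks, if $f\ge2$ and $5f-2\le n\le6f-3$ then $\Delta\ge3k-1$.*

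*Proof.* Take $|X|=|X'|=2f-1$, so that $|Y|=n-5f+2\le f-1$. Split $X'$ into $H$ and $B$, of sizes $f-1$ and $f$, with $r'\in H$. Only $Y\cup\{r\}$ lies outside $\{s\}\cup W\cup H\cup B$, so (F1) holds. Define

$$g(t)=\begin{cases}\min(t+k,\,k-1)&t<k-2,\\ \max(t+1,\,2k)&t\ge k-2.\end{cases}$$

Note that $g(t)\ge t+1$.

| Link | Schedules |
|---|---|
| $r$ and $H$ | dead |
| $r$ and $B$ | $g$ from $r$, $\mathrm{hold}(k,2k)$ to $r$ |
| $r$ and $p\notin X'$ | delay $k$ from $r$, delay $1$ to $r$ |
| neither end is $r$ or $r'$ | $\mathrm{hold}(k-1,2k)$ both ways |

For (F2), only the second row needs checking.

- A round trip begun by $r$ at $t$ ends by $t+k+1$ if $t<k-2$. Otherwise it ends by $\max(t+2,2k+1)$.
- A round trip begun by $b\in B$ at $t$ ends by $t+k+1$ if $t<k-3$. It ends by $\max(t+2,2k)$ if $k-3\le t<k$, and by $\max(t+2,2k+1)$ if $t\ge k$.

Each of these times is at most $t+k+3$.

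Let $e=2k$ on $Y$ and $e=k$ on $Z\cup X\cup X'$. Let $c=k$ on $X'$ and $c=2k$ on $Z\cup X\cup Y$. A message sent at $t\ge k$ can arrive before $2k$ only if it goes to $r$ from outside $X'$, or to $r'$ from outside $X$. Such a message does not enter $Y$ and does not leave $X'$. So $e$ and $c$ are cuts, and (F3) holds.

Let $\rho=\beta=k-1$, and give offset $\rho$ to $r$ alone. A message is early exactly when it comes from $r$ and $\sigma_{rq}(t)<t+k$. Then $q\in B$, and its arrival time $g(t)$ is either $k-1$ or at least $2k$. A message sent from $B$ at $t\ge k-1$ reaches $r'$ no sooner than $k=c(r')$. It reaches any node outside $\{r,r'\}$ no sooner than $2k$. This gives (F4), and Lem. 7 yields $\Delta\ge2k+(k-1)$. ∎

In the last frame, $X'$ may be too large to consist of hidden and faulty nodes. Its remaining members are correct, and their clocks are shifted by about $T/2$.

**Lemma 10.** *With local clocks, if $f\ge2$ and $5f-2\le n\le7f-4$ then $\Delta\ge5k/2-1$.*

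*Proof.* Let $h=k/2$ and $Y=\emptyset$. Since $4f-2\le n-f\le6f-4$, we can take both $|X|$ and $|X'|$ between $2f-1$ and $3f-2$. Choose disjoint $H,B\subseteq X'$, of sizes $f-1$ and $f$, with $r'\in B$. Outside $\{s\}\cup W\cup H\cup B$ lie $r$ and at most $f-1$ nodes of $X'$, so (F1) holds. Put $D=X'\setminus(H\cup\{r'\})$. The schedules below satisfy (F2).

| Link | Schedules |
|---|---|
| $r$ and $H$ | dead |
| $r$ and $D$ | delay $1$ from $r$, delay $k$ to $r$ |
| not covered by these rows or their mirror images | delay $h$ both ways |

Let $e=k$ on $W\cup W'$ and $e=k+h$ on $\{r,r'\}$. This is a cut because messages to $r$ and $r'$ have delay at least $h$.

Let $c=k$ on $H\cup D$, $c=k+h$ on $W\cup\{r'\}$, and $c(r)=2k$. Messages from the first of these groups to the second have delay $h$, as do messages from the second to $r$. Messages from the first to $r$ have delay $k$ or are lost. So $c$ is a cut, and (F3) holds.

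Let $\rho=h-1$ and $\beta=\infty$, and give offset $\rho$ exactly to $D\cup\{r\}$. Every message leaving this set has delay $h$ or is lost, so no message is early. This gives (F4), and Lem. 7 yields $\Delta\ge2k+h-1$. ∎

### 5.4 Proof of Theorem 1

The upper bounds follow from Lem. 3 as $d\to0$. The range $6f-2\le n\le7f-4$ is empty unless $f\ge2$, so $P_{\rm conf}$ applies throughout it.

For the lower bounds, divide by $T=k+3$ and let $k\to\infty$. Lem. 5 gives $2T$ in all cases. Lem. 8 gives $3T$ for $n\le5f-2$ with either kind of clock. With local clocks, Lem. 9 extends this to $n\le6f-3$, and Lem. 10 gives $5T/2$ for $6f-2\le n\le7f-4$. When $f=1$, these three ranges contain no $n\ge3f+1$. ∎

## 6 Conclusion

We have determined the best deadline for deterministic authenticated reliable broadcast under quorum synchrony, for every $f\ge1$ and $n\ge3f+1$. At $n=3f+1$ with $f\ge2$, the three periods of Pistis are forced by the network assumption. Synchronised clocks lower the optimum exactly when $5f-1\le n\le7f-4$.

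Several questions remain. Our protocols attach whole stores to their messages, and we have not tried to reduce this cost. We count late nodes among the $f$ faults, whereas [2] allows further *passive* nodes. The lower bounds carry over to that larger class of executions, but $P_{\rm conf}$ relies on timely voters, and we do not know whether the step at $5T/2$ survives. Finally, Lem. 1–3 combine quorum intersection with bounded temporal reasoning, which makes them natural candidates for mechanisation in TPTL-DIST.

## AI Disclosure

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.
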